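# Bandit Learning in Continuous Games under Feedback Delays of Arbitrary Growth: Convergence and a Matching Impossibility Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players in a continuous game often observe only their own realized costs, and only after a delay. Huang and Hu proved that bandit mirror descent converges almost surely (a.s.) to a critical point of a pseudo-monotone plus game when the delays are bounded, or are sublinear and shared by all players. We remove the growth restriction. We require only that no player's feedback falls too far behind another's, as measured by an arbitrary prescribed function. Delays may be heterogeneous and adversarial, almost all values may be lost, and the players do not communicate. Under this condition, the actual sequence of play converges a.s. to a critical point in every continuously differentiable, merely coherent game. We also prove that some prescribed function is necessary. This characterizes the learnable classes of delays among those closed under shortening delays. In particular, no learning rule makes play converge to a critical point under all finite delays, even in smooth two-player monotone plus games.

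## I. INTRODUCTION

In routing, load management and power control, each participant optimizes an objective that also depends on the others. Gradients are seldom available, so learning must rely on realized costs. These costs arrive late, at different times for different players, and sometimes not at all.

Huang and Hu [1] studied this problem for pseudo-monotone plus games. Their Theorem 1 gives a.s. convergence of play to a critical point if the delays are $O(k^{\alpha_d})$ with $\alpha_d<1$ and are, in addition, uniformly bounded or identical across players. They left two cases open: delays that are both growing and heterogeneous, and merely monotone games. This paper settles both and determines how far the delay assumptions can be relaxed by any method.

*Related Work:* Without delays, bandit mirror descent (MD) converges in strictly monotone games [2], and residual estimates control its variance [3], [4]. Merely monotone games can be treated by regularization [5]. Merely coherent games with Lipschitz pseudo-gradients can be treated by optimistic updates [6].

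With delays, convergence of play is known for variationally stable games with gradient feedback [8], and for strictly monotone games with bandit feedback and sublinear delays [9]. Some superlinear delays are covered in [10], for potential games with gradient feedback. Bistritz et al. [11] allow heterogeneous bandit delays such as $k\log k$. Their results concern weighted averages, and their approach needs $\sum_k1/d_k=\infty$. Esposito et al. [12] obtain optimal regret under arbitrary unknown delays with gradient feedback. Their equilibrium guarantee concerns averaged play, and their players communicate when delays are heterogeneous. Minimax rates for delayed first-order methods appear in [13].

The impossibility results for uncoupled learning in [14], [15] concern stationary dynamics or finite games, and do not involve delays.

*Contributions:* First, we give a feedback utilization strategy under which the players eventually reproduce an undelayed iteration exactly, using only their own arrival times. It leads to Theorem 1, which compares with [1] as follows.

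| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| Homogeneous delays | $O(k^{\alpha_d})$, $\alpha_d<1$ | no bound |
| Heterogeneous delays | bounded | any prescribed bound, absolute or relative to the other players |
| Lost values | none | almost all may be lost |
| Games | pseudo-monotone plus | merely coherent |
| Pseudo-gradient | Lipschitz continuity used | continuous |

Second, we prove a converse for all learning rules, including those with unlimited memory and shared randomness (Theorem 2 and Corollary 1). It holds within the game class of [1]. Third, we show that the structural assumption on the game cannot simply be deleted, even without delays (Theorem 3).

Several ingredients are borrowed. The residual estimate comes from [3], [4], and the anchor variable adapts second-order MD [7]. Simulating synchrony, and lengthening rounds to absorb unknown constants, are ideas from distributed computing [16], [17]. The converse uses a nested hard function in the spirit of [18] and a probabilistic version of the locking-sequence argument of [19].

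*Basic Notations:* All norms are Euclidean. We write $\mathbb N_+=\mathbb N\setminus\{0\}$, and $f^{\circ m}$ for the $m$-fold composition of $f$. "Eventually" means for all sufficiently large indices. The constant $C$ may change from line to line.

## II. SETUP AND PRELIMINARIES

### A. Problem Setup

Player $i\in\mathcal N=\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^{n^i}$ to minimize $J^i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X^i$ and $F=[\nabla_{x^i}J^i]_{i\in\mathcal N}$.

**Assumption 1.** Every $\mathcal X^i$ is compact and convex with non-empty interior, and every $J^i$ is $C^1$ on $\mathcal X$.

**Definition 1.** A *critical point* (CP) is a profile $x_*\in\mathcal X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in\mathcal X$.

A CP exists under Assumption 1 [20, Cor. 2.2.5].

**Assumption 2** (Mere Coherence [6]). Every CP $x_*$ satisfies $\langle F(x),x-x_*\rangle\ge0$ for all $x\in\mathcal X$.

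Recall that $F$ is *pseudo-monotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. It is *pseudo-monotone plus* if, moreover, $\langle F(y),x-y\rangle\ge0$ and $\langle F(x),x-y\rangle=0$ imply $F(x)=F(y)$. All pseudo-monotone games, hence all monotone games, satisfy Assumption 2.

A monotone $F$ is *monotone plus* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. Such an $F$ is pseudo-monotone plus.

### B. Setup for Feedback Delays

The cost incurred by player $i$ at iteration $k$ reaches it, with timestamp $k$, at the end of iteration $k+d^i_k$. Here $d^i_k\in\mathbb N\cup\{\infty\}$, and $\infty$ denotes a loss. For a delay sequence $d$, define
$$\tau_d(k)=\min_{t\ge k}\,(t+d_t),$$
and write $\tau^i=\tau_{d^i}$. Thus $\tau^i(k)$ is the first time player $i$ receives any value from iteration $k$ or later. The map $\tau^i$ is nondecreasing, and $\tau^i(k)\ge k$.

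A *gauge* is a nondecreasing map $b:\mathbb N_+\to\mathbb N_+$ with $b(k)>k$. The players use a common gauge, which may grow arbitrarily fast.

**Assumption 3.** Every $\tau^i$ is finite, and there are $c,K\in\mathbb N_+$ such that
$$\tau^j(k)\le(b\circ\tau^i)^{\circ c}(k)\qquad\text{for all }i,j\in\mathcal N,\ k\ge K.$$

The players need not know $c$ or $K$. The assumption covers the following cases.

1. *Heterogeneous growing delays.* If $k+d_k^i\le b(k)$ eventually, take $c=1$. The gauge $2k$ covers every delay pattern allowed in [1]. The gauge $k^2+1$, with suitable $c$, covers all polynomial delays.
2. *Arbitrary finite homogeneous delays.* Take $b(k)=k+1$ and $c=1$.
3. *Polling.* A server visits the players in cyclic order, with arbitrary unknown gaps, and hands over all pending values. Then $\tau^j(k)\le\tau^i(\tau^i(k)+1)$, so $b(k)=k+1$ and $c=2$ suffice.
4. *Unknown delay laws.* Each player's delays are i.i.d. and finite with positive probability. Then $\mathbb P(\tau^i(k)>2k)$ decays geometrically, so the gauge $2k$ works a.s.

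### C. Mirror Map and Mirror Descent

Player $i$ uses a distance generating function (DGF) $\psi^i$. It is continuous and $1$-strongly convex on $\mathcal X^i$, and has a continuous selection of subgradients $\nabla\psi^i$ on $\operatorname{dom}\partial\psi^i$. With $\psi(x)=\sum_i\psi^i(x^i)$, put
$$D(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle,\qquad P_x(y)=\operatorname*{argmin}_{z\in\mathcal X}\{\langle y,x-z\rangle+D(z,x)\}.$$
The prox-mapping splits into the players' own prox-mappings $P^i$. We have $D(z,x)\ge\frac12\|z-x\|^2$. For $x^+=P_x(-g)$ and $z\in\mathcal X$, the standard estimates [2], [21] are
$$D(z,x^+)\le D(z,x)-\langle g,x-z\rangle+\tfrac12\|g\|^2,\qquad\|x^+-x\|\le\|g\|.\tag{1}$$

**Assumption 4.** If $x_m\to z$, then $D(z,x_m)\to0$. Moreover, either (a) $D$ is bounded, or (b) $F$ is pseudo-monotone plus.

The Euclidean DGF satisfies this assumption through (a), so the game is not restricted. Case (b) keeps the steep DGFs available in the setting of [1].

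## III. BANDIT MIRROR DESCENT WITH DELAYS OF ARBITRARY GROWTH

### A. Residual Pseudo-Gradient Estimate

Each player divides time into its own *stages* $s=1,2,\dots$ and repeats one action throughout a stage. Fix a ball in $\mathcal X^i$ with center $p^i$ and radius $r^i$. Given the state $X^i_s$, the action is
$$\hat X^i_s=\Big(1-\frac{\delta_s}{r^i}\Big)X^i_s+\frac{\delta_s}{r^i}p^i+\delta_su^i_s.\tag{2}$$
The directions $u^i_s$ are independent, with density $\varrho^i(u)\propto(1-\|u\|^2)^2$ on the unit ball. The action is feasible if $\delta_s\le r^i$, and $\|\hat X_s-X_s\|\le C\delta_s$.

The player retains one received value $\hat J^i_s$ per stage and sets $\hat J^i_0=\hat J^i_1$. Its estimate is
$$G^i_s=\frac{\hat J^i_s-\hat J^i_{s-1}}{\delta_s}\,\zeta(u^i_s),\qquad\zeta(u)=\frac{4u}{1-\|u\|^2}=-\frac{\nabla\varrho^i(u)}{\varrho^i(u)}.\tag{3}$$
Note that $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2<\infty$. With this classical kernel smoothing [22], all components of $F$ are averaged over the same distribution. This is why Lipschitz continuity of $F$ will not be needed.

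### B. Feedback Utilization Strategy

A player cannot tell when the others have received their values. Waiting a safety margin is not enough, because the others also wait a margin, and theirs must be outlasted in turn. We therefore use a hierarchy of margins, each of which dominates every player's previous one.

Let $L_m=m!$. If Assumption 3 is known to hold with $c=1$, one may take $L_m=m$ instead. Define the *ticks* of player $i$ by
$$\varphi^i_m=b^{\circ m}\circ\tau^i,\qquad t^i_m=(\varphi^i_m)^{\circ L_m}(m),\qquad m\in\mathbb N_+.\tag{4}$$
Every value of $\tau^i$ used in (4) is smaller than $t^i_m$. The player can therefore compute $t^i_m$ from its arrival log before iteration $t^i_m$ begins.

Stage $s$ of player $i$ consists of the iterations $t^i_{2s-1}\le k<t^i_{2s+1}$, except that stage $1$ starts at $k=1$. The retained value $\hat J^i_s$ is the first to arrive with timestamp at least $t^i_{2s}$. Ties are broken by the smallest timestamp.

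**Lemma 1.** *Under Assumption 3:*

*(i) each player's ticks increase strictly, and $\hat J^i_s$ arrives before iteration $t^i_{2s+1}$;*

*(ii) for all large $s$ and all $i$, every player is in its stage $s$ at the timestamp of $\hat J^i_s$. Hence $\hat J^i_s=J^i(\hat X_s)$.*

The proof is in Appendix A.

### C. The MD Algorithm with Feedback Delays

**Algorithm 1** (Player $i$). Choose $X^i_1=A^i_1\in\operatorname{dom}\partial\psi^i$. For $s=1,2,\dots$:

1. Draw $u^i_s$ and play the action (2) throughout stage $s$.
2. Retain $\hat J^i_s$ as in Section III-B and form $G^i_s$ by (3).
3. At the end of the stage, update the state and the anchor:
$$X^i_{s+1}=P^i_{X^i_s}\big(-\gamma_s(G^i_s+X^i_s-A^i_s)\big),\qquad A^i_{s+1}=A^i_s+\gamma_s(X^i_s-A^i_s).$$

We take $\gamma_s=\gamma_0s^{-\alpha_\gamma}$ and $\delta_s=\delta_0s^{-\alpha_\delta}$, where $0<\gamma_0\le1$, $0<\delta_0\le\min_ir^i$, and
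$$\tfrac12<\alpha_\gamma\le1,\qquad\alpha_\gamma>\alpha_\delta,\qquad\alpha_\gamma+\alpha_\delta>1.\tag{5}$$
These are the exponent conditions of [1] without the one involving delays.

Let $\mathcal F_s=\sigma(u_1,\dots,u_{s-1})$. Let $\bar F_s$ be the average of $F(\hat X_s)$ over $u_s$, with $X_s$ held fixed.

**Lemma 2.** *Suppose Assumption 1 and (5) hold, and fix a deterministic delay pattern satisfying Assumption 3. There is $s_0$ such that, for $s>s_0$, the pair $(X_s,A_s)$ is $\mathcal F_s$-measurable and $\mathbb E[G_s\mid\mathcal F_s]=\bar F_s$. Moreover, $\sup_s\mathbb E\|G_s\|^2<\infty$.*

The proof is in Appendix B.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold, and all players follow Algorithm 1 with parameters satisfying (5). For almost every realization of the directions $(u_s)$, the following holds: for every delay pattern satisfying Assumption 3, the actual sequence of play converges to a CP.*

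The proof is in Appendix C. The null set does not depend on the delays. They may thus be chosen by an adversary who sees all actions, values and random draws, including future ones.

## IV. LIMITS OF LEARNING UNDER FEEDBACK DELAYS

A *learning rule* consists of a random seed, which may be shared, and measurable maps that determine the actions. A player's action at iteration $k$ may depend on the seed and on all values it has received, with their timestamps and arrival times. The rule may depend on the strategy spaces but not otherwise on the game. It *succeeds* for a game and a delay pattern if play converges a.s. to a possibly random CP.

Let $\mathcal C$ be the class of two-player games on $\mathcal X^1=[-1,1]\times[0,1]$ and $\mathcal X^2=[0,1]$ whose objectives have Lipschitz gradients and whose pseudo-gradient is monotone plus. These games satisfy all the assumptions that [1] places on the game.

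A set $\mathcal D$ of delay sequences is *downward closed* if $d\in\mathcal D$ and $d'\le d$ imply $d'\in\mathcal D$.

**Theorem 2.** *Let $\mathcal D$ be downward closed. Suppose a rule succeeds for every game in $\mathcal C$ whenever $d^1\in\mathcal D$ and $d^2\equiv0$. Then there is a single gauge $b$ such that every $d\in\mathcal D$ satisfies $\tau_d(k)\le b(k)$ eventually.*

The proof is in Appendices D and E.

Call a set of delay patterns *learnable* if, for every choice of strategy spaces, one rule succeeds for all those patterns and all games satisfying Assumptions 1 and 2.

**Corollary 1.**

*(i) Let $\mathcal D$ be downward closed. The patterns with $d^i\in\mathcal D$ for all $i$ form a learnable set if and only if one gauge eventually dominates each $\tau_d$, $d\in\mathcal D$.*

*(ii) Let $\mathcal B$ be a set of gauges. The patterns satisfying Assumption 3 for some $b\in\mathcal B$ form a learnable set if and only if one gauge eventually dominates each $b\in\mathcal B$.*

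*Proof.* Sufficiency follows from Theorem 1 with the dominating gauge, $L_m=m!$ and the Euclidean DGF. Necessity in (i) is Theorem 2. For (ii), apply Theorem 2 to the set of $d$ for which some $b\in\mathcal B$ has $k+d_k\le b(k)$ for all $k$. The corresponding patterns $(d,0)$ satisfy Assumption 3, and $d_k=b(k)-k$ gives $\tau_d=b$. ∎

In particular, as $d$ ranges over all finite delay sequences, the patterns $(d,d)$ are learnable while the patterns $(d,0)$ are not. Removing one player's delay can make convergence impossible, because that delay was its information about the other's progress.

The same construction gives a limit on the class of games.

**Theorem 3.** *Even without delays, no rule succeeds for all games on $\mathcal X^1\times\mathcal X^2$ whose objectives have Lipschitz gradients and are convex in the player's own action.*

The proof is in Appendix F.

## V. CONCLUSION

For convergence of bandit play to a critical point, the size of the delays is immaterial. Any prescribed bound on how far one player falls behind another suffices in all merely coherent games. Such a bound is necessary, in the sense of Corollary 1, already in monotone plus games.

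Two questions remain. Algorithm 1 updates far less often than the method of [1], and we claim no convergence rate or regret bound for it. Also, Theorem 2 concerns convergence to a point, which is the conclusion of [1]. It does not exclude that the distance to the set of CPs can be driven to zero under arbitrary finite delays.

## APPENDIX

### A. Properties of the Feedback Utilization Strategy

*Proof of Lemma 1.* All maps below are nondecreasing and at least the identity. On $[K,\infty)$, Assumption 3 gives
$$\varphi^j_m\le b^{\circ m}\circ(b\circ\tau^i)^{\circ c}=\varphi^i_{m+1}\circ(b\circ\tau^i)^{\circ(c-1)}\le(\varphi^i_{m+1})^{\circ c}.$$
For large $m$ we have $m\ge K$ and $L_{m+1}\ge c(L_m+1)$. Then, for all $i,j$,
$$t^j_m\le\tau^j(t^j_m)<(\varphi^j_m)^{\circ(L_m+1)}(m)\le(\varphi^i_{m+1})^{\circ c(L_m+1)}(m+1)\le t^i_{m+1}.\tag{6}$$
For $i=j$, the chain holds for every $m$ with $c$ replaced by $1$, since $\varphi^i_m\le\varphi^i_{m+1}$ and $L_{m+1}\ge L_m+1$. This proves (i).

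The timestamp $k$ of $\hat J^i_s$ lies in $[t^i_{2s},\tau^i(t^i_{2s})]$. For large $s$, two applications of (6) give
$$t^j_{2s-1}<t^i_{2s}\le k\le\tau^i(t^i_{2s})<t^j_{2s+1}$$
for every $j$. This proves (ii). ∎

### B. Proof of Lemma 2

Let $a(i,s,j)$ be the stage of player $j$ at the timestamp of $\hat J^i_s$, so that
$$\hat J^i_s=J^i\big([\hat X^j_{a(i,s,j)}]_{j\in\mathcal N}\big).\tag{7}$$
The table $a$ depends only on the delay pattern. By Lemma 1, we can choose $s_0$ such that $a(i,s,j)=s$ for $s>s_0$ and $a(i,s,j)\le s_0$ for $s\le s_0$.

The variables of the first $s_0$ stages are then functions of $u_1,\dots,u_{s_0}$. By induction, $X_s$, $A_s$, $\hat J_{s-1}$ and $G_{s-1}$ are $\mathcal F_s$-measurable for $s>s_0$.

For such $s$, the term of (3) containing $\hat J^i_{s-1}$ has conditional mean zero. Since $\varrho^i$ vanishes on the unit sphere, integration by parts in $u^i_s$ gives
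$$\mathbb E[G^i_s\mid\mathcal F_s]=\delta_s^{-1}\mathbb E[J^i(\hat X_s)\zeta(u^i_s)\mid\mathcal F_s]=\mathbb E[\nabla_{x^i}J^i(\hat X_s)\mid\mathcal F_s]=\bar F^i_s.$$

Each $G_s$ is square integrable because the objectives are bounded. The objectives are also Lipschitz, and $A_s\in\mathcal X$ because $\gamma_s\le1$. For $s\ge s_0+2$, (1) therefore yields
$$|\hat J^i_s-\hat J^i_{s-1}|\le C\|\hat X_s-\hat X_{s-1}\|\le C\big(\delta_{s-1}+\gamma_{s-1}(1+\|G_{s-1}\|)\big).$$
As $u_s$ is independent of $G_{s-1}$,
$$\mathbb E\|G_s\|^2\le C+C(\gamma_{s-1}/\delta_s)^2\,\mathbb E\|G_{s-1}\|^2.$$
The last coefficient tends to zero by (5), so the second moments are bounded. ∎

### C. Almost-Sure Convergence of the Algorithm

*Proof of Theorem 1.*

**Step 1: reduction to one pattern.** Two delay patterns with the same table $a$ produce the same sequence $(\hat X_s)$ for every realization of the directions. Indeed, both runs satisfy (2), (3), (7) and the same updates. These equations determine all variables uniquely, in the chronological order of either run.

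There are only countably many tables, since $a(i,s,j)=s$ eventually. It thus suffices to prove a.s. convergence for one fixed pattern.

**Step 2: an energy inequality.** Put $\Delta_s=X_s-A_s$ and $V_s(z)=D(z,X_s)+\frac12\|A_s-z\|^2$. Adding (1) to the expansion of $\frac12\|A_{s+1}-z\|^2$ gives, for all $z\in\mathcal X$,
$$V_{s+1}(z)\le V_s(z)-\gamma_s\langle\bar F_s,X_s-z\rangle-\gamma_s\|\Delta_s\|^2+E_s(z),\tag{8}$$
where
$$E_s(z)=-\gamma_s\langle G_s-\bar F_s,X_s-z\rangle+\tfrac12\gamma_s^2\big(\|G_s+\Delta_s\|^2+\|\Delta_s\|^2\big).$$
By Lemma 2 and $\sum_s\gamma_s^2<\infty$, the series
$$\sum_{s>s_0}\gamma_s(G_s-\bar F_s)\qquad\text{and}\qquad\sum_{s>s_0}\gamma_s\langle G_s-\bar F_s,X_s\rangle$$
are $L^2$-bounded martingales. Also $\sum_s\gamma_s^2\|G_s\|^2<\infty$ a.s. Hence, on one event of probability one, $\sum_sE_s(z)$ converges for every $z$. We work on this event.

Let $x_*$ be any CP. Assumption 2 gives $\langle F(\hat X_s),X_s-x_*\rangle\ge-C\delta_s$ for every value of $u_s$. Averaging,
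$$R_s:=\langle\bar F_s,X_s-x_*\rangle+C\delta_s\ge0.$$
Since $\sum_s\gamma_s\delta_s<\infty$, the sequence $V_s(x_*)-\sum_{r<s}(E_r(x_*)+C\gamma_r\delta_r)$ is bounded below. By (8), it decreases by at least $\gamma_s(R_s+\|\Delta_s\|^2)$ at step $s$. Therefore, for every CP $x_*$,
$$V_s(x_*)\text{ converges},\qquad\sum_s\gamma_s\big(R_s+\|\Delta_s\|^2\big)<\infty.\tag{9}$$

**Step 3: a critical cluster point.** Fix a CP $x_*$. Since $\sum_s\gamma_s=\infty$, there is a subsequence $(s_m)$ along which $R_s\to0$, $\Delta_s\to0$ and $X_s\to\bar x$ for some $\bar x$. Uniform continuity of $F$ gives $\|\bar F_s-F(X_s)\|\to0$, so $\langle F(\bar x),\bar x-x_*\rangle=0$. We show that $\bar x$ is a CP.

Under Assumption 4(b), it follows that $F(\bar x)=F(x_*)$. Thus $\langle F(\bar x),z-\bar x\rangle=\langle F(x_*),z-x_*\rangle\ge0$ for all $z$.

Under Assumption 4(a), all $V_s(z)$ are bounded by a constant $\bar V$. Fix $H\ge1$. Let $Q_m$ be the shortest interval of stages starting at $s_m$ with $\sum_{Q_m}\gamma_s\ge H$. This sum is at most $H+1$, so (9) and the Cauchy–Schwarz inequality give $\sum_{Q_m}\gamma_s\|\Delta_s\|\to0$.

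The anchor update then gives $\max_{Q_m}\|A_s-\bar x\|\to0$, and hence $\sum_{Q_m}\gamma_s\|X_s-\bar x\|\to0$. Because $F$ is bounded and continuous,
$$\sum_{s\in Q_m}\gamma_s\big|\langle\bar F_s,X_s-z\rangle-\langle F(\bar x),\bar x-z\rangle\big|\to0.$$
Summing (8) over $Q_m$ and letting $m\to\infty$ yields $H\langle F(\bar x),\bar x-z\rangle\le\bar V$. As $H$ and $z$ are arbitrary, $\bar x$ is a CP.

**Step 4: convergence.** Assumption 4 gives $V_{s_m}(\bar x)\to0$. Applying (9) to the CP $\bar x$ gives $V_s(\bar x)\to0$. Hence $X_s\to\bar x$ and $\hat X_s\to\bar x$. Every stage is finite, so each player's stage index tends to infinity with $k$, and the actual play converges to $\bar x$. ∎

### D. A Family of Hard Games

Write $(v,w)\in[-1,1]\times[0,1]$ for the action of player 1 and $y\in[0,1]$ for that of player 2.

The objective of player 1 will have a segment of minimizers that it approaches but never hits. We repeatedly shrink this segment by a change that player 1 has not yet observed. Each change reverses the preference of player 2 between $y=0$ and $y=1$, and a long delay gives player 2 time to act on each preference.

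**A hidden minimizer.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Fix $\lambda\in(0,\frac18]$ with $\lambda\sup_z|(z\chi(z))''|\le\frac12$. Let $\theta_1,\theta_2,\dots$ be independent uniform signs, independent of the seed. From now on, $\mathbb P$ refers to $\theta$ and the seed jointly.

For $n\ge0$, define
$$\bar v_n=\sum_{m=1}^n\theta_m\lambda^m,\qquad I_n=[\bar v_n-\lambda^n,\bar v_n+\lambda^n],\qquad\chi_n(v)=\chi\Big(\frac{v-\bar v_n}{\lambda^n}\Big).$$
The intervals $I_n$ decrease to the point $v_*=\lim_n\bar v_n$. The map $\theta\mapsto v_*$ is injective, so the law of $v_*$ has no atoms. Also, $\chi_n=1$ on $I_{n+1}$ and within distance $\lambda^n/4$ of $v_*$. Set
$$f_0(v)=\frac{v^2}2-\sum_{n\ge0}\theta_{n+1}\lambda^{n+1}(v-\bar v_n)\chi_n(v).$$
The series and its first derivative converge uniformly. The second derivative of the $n$-th summand is at most $\frac12$ in absolute value and vanishes outside $I_n\setminus I_{n+1}$. Hence the difference quotients of $f_0'$ lie in $[\frac12,\frac32]$. Termwise differentiation gives $f_0'(v_*)=0$.

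**Designs.** A *design* is a finite or infinite sequence $(n_l,W_l)_{l\ge1}$. The $n_l$ are strictly increasing positive integers. The $W_l\subseteq[0,1]$ are nondegenerate closed intervals with rational endpoints, and $W_{l+1}\subseteq S_l$, where $S_l$ is the closed middle third of $W_l$.

Let $\bar w_l$ be the midpoint of $W_l$, and put
$$\omega_l(w)=\chi\Big(\frac{2(w-\bar w_l)}{|W_l|}\Big),\quad\beta_l(v,w)=\chi_{n_l}(v)\omega_l(w),\quad\rho_l(w)=\operatorname{dist}(w,S_l),\quad a_l=l\bmod2.$$
Then $\omega_l=1$ wherever $\rho_l\le|W_l|/12$. The rectangles $I_{n_l}\times W_l$ are nested. The function $\beta_l$ vanishes off the $l$-th rectangle and equals $1$ on the next.

For positive coefficients $\kappa_l,\eta_l$, define
$$f_j=f_0+\sum_{l\le j}\kappa_l\chi_{n_l}^2\rho_l^4,\qquad g_j=\sum_{l<j}\frac{\eta_l}2(\beta_l-\beta_{l+1})^2(y-a_l)^2,\qquad g_j^+=g_j+\frac{\eta_j}2\beta_j^2(y-a_j)^2.$$
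An infinite design also defines $f_\infty$ and $g_\infty$. We write $(f,g)$ for the game with $J^1=f$ and $J^2=g$.

**Lemma D.1.** *One can choose $\kappa_l$ as a function of $(l,n_l,W_l)$, and $\eta_l$ as a function of $(l,n_l,W_l,n_{l+1},W_{l+1})$, so that $(f_j,g_j)$, $(f_j,g_j^+)$ and $(f_\infty,g_\infty)$ belong to $\mathcal C$ for all $j\ge1$ and all $\theta$.*

*Proof.* All bounds below are uniform in $\theta$. First require every summand with index $l$ to have $C^2$ norm at most $2^{-l}$. Then the objectives have Lipschitz gradients. Moreover $F=F_0+\tilde F$, where $F_0=(f_0'(v)-v/4,0,0)$ is monotone and $\tilde F$ is $C^1$.

Let $h=(h_v,h_w,h_y)$, and abbreviate $\xi=\chi_{n_l}$ and $\rho=\rho_l\le1$. The Hessian form of $\xi^2\rho^4$ is at least
$$(\xi^2)''\rho^4h_v^2-16\,\xi|\xi'|\rho^3|h_vh_w|+12\,\xi^2\rho^2h_w^2\ \ge\ 6\,\xi^2\rho^2h_w^2-C_lh_v^2,$$
where $C_l=\sup(|(\xi^2)''|+11\xi'^2)$. Require $\kappa_lC_l\le2^{-l}/8$, and set
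$$q_l(h)=\tfrac18\,2^{-l}h_v^2+6\kappa_l\chi_{n_l}^2\rho_l^2h_w^2.$$
The components of player 1, including the term $v/4$, then contribute at least $\sum_lq_l(h)$ to $\langle h,\mathrm D\tilde F\,h\rangle$. The sum runs over the indices present in $f$.

Since $\omega_l'=0$ wherever $\rho_l\le|W_l|/12$, there is a constant $K_l$, depending only on $(l,n_l,W_l)$, with
$$\langle\nabla\beta_l,h\rangle^2\le K_l\,q_l(h).$$
Each summand of the second objective has the form $\frac{\eta_l}2B_l^2(y-a_l)^2$, with $B_l=\beta_l-\beta_{l+1}$ or $B_l=\beta_l$. It contributes
$$\eta_lB_l^2h_y^2+2\eta_lB_l(y-a_l)\langle\nabla B_l,h\rangle h_y\ \ge\ \tfrac{\eta_l}2B_l^2h_y^2-2\eta_l\langle\nabla B_l,h\rangle^2.$$
Require $16\eta_l\max(K_l,K_{l+1})\le1$. The subtracted term is then at most $(q_l+q_{l+1})/4$ in the first case and $q_l/4$ in the second. In all three games,
$$\langle h,\mathrm D\tilde F\,h\rangle\ge\frac12\sum_lq_l(h)+\frac12\sum_l\eta_lB_l^2h_y^2.$$
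So $F$ is monotone.

If the form vanishes, then $h_v=0$ and
$$\chi_{n_l}\rho_lh_w=\langle\nabla\beta_l,h\rangle=B_lh_y=0$$
for all indices present. These identities give $\mathrm D\tilde F\,h=0$.

Finally, suppose $\langle F(x+h)-F(x),h\rangle=0$. Then the form vanishes along the whole segment from $x$ to $x+h$. Both $F_0$ and $\tilde F$ are therefore constant on it, and $F(x+h)=F(x)$. ∎

The function $f_j$ is convex, with set of minimizers $\{v_*\}\times S_j$. On this set $\beta_1=\dots=\beta_j=1$. Consequently, every CP of a game with $J^1=f_j$ has $(v,w)\in\{v_*\}\times S_j$, and every CP of $(f_j,g_j^+)$ also has $y=a_j$.

Since $f_j$ does not involve $y$, the actions $x^1_k=(v_k,w_k)$ of player 1 do not depend on $J^2$.

**Lemma D.2.** *Fix a rule, a design of length $j$ and a delay sequence, and let $J^1=f_j$. For every $t$,*
$$\lim_{n\to\infty}\mathbb P(v_k\in I_n\text{ for some }k\le t)=0.$$

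*Proof.* If $v\ne v_*$, then $v\notin I_n$ for some $n\ge n_j$, and $f_j(v,w)$ is determined by $(v,w)$ and $\theta_1,\dots,\theta_n$. So for fixed $(v,w)$, the cost takes only countably many values as $\theta$ ranges over $\{v_*\ne v\}$.

Fix the seed. By induction on $k$, the history $(x^1_1,\dots,x^1_k)$ takes only countably many values on the event that $v_1,\dots,v_{k-1}$ all differ from $v_*$. A first hit $v_k=v_*$ therefore forces $v_*$ into a fixed countable set, which has probability zero.

By Fubini's theorem, a.s. $v_k\neq v_*$ for all $k$. The claim follows because $I_n\downarrow\{v_*\}$. ∎

### E. Proof of Theorem 2

Fix a rule as in the theorem, and assume $\mathcal D\neq\varnothing$. Given $\bar d\in\mathcal D$, call a finite or infinite sequence in $\mathbb N$ *$\bar d$-admissible* if it is bounded termwise by $\bar d$. Infinite admissible sequences belong to $\mathcal D$. The length of a finite sequence $\pi$ is $|\pi|$.

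**Lemma E.1.** *Fix $\bar d\in\mathcal D$, a design of length $j$, and $\varepsilon>0$. Every finite admissible sequence has a finite admissible extension $\pi$ with the following property. There is a nondegenerate closed rational interval $W\subseteq S_j$ such that, for $J^1=f_j$ and every infinite admissible $d$ extending $\pi$,*
$$\mathbb P\big(\beta_j(x^1_k)=1\text{ and }w_k\notin W\text{ for all }k>|\pi|\big)\ge1-\varepsilon.\tag{10}$$

*Proof.* Take $M\ge2/\varepsilon$ disjoint nondegenerate closed rational intervals in $S_j$. Choose $r>0$ so that their closed $r$-neighborhoods are disjoint and $2r\le\min(\lambda^{n_j}/4,|W_j|/12)$. Then $\beta_j=1$ within distance $2r$ of $\{v_*\}\times S_j$.

We claim that some extension $\pi$, with $t=|\pi|+1$, satisfies
$$\mathbb P\Big(\sup_{k\ge t}\|x^1_k-x^1_t\|>r\Big)\le\varepsilon/2\tag{11}$$
for all its admissible continuations.

Otherwise, every extension has a continuation and a finite $t'>t$ with
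$$\mathbb P\Big(\max_{t\le k\le t'}\|x^1_k-x^1_t\|>r\Big)>\varepsilon/2.$$
This probability depends only on the first $t'$ delays. Keep those delays and repeat. This produces an admissible sequence under which, with probability at least $\varepsilon/2$, such a movement occurs in infinitely many disjoint windows. That contradicts success in $(f_j,g_j)$, and the claim follows.

The action $x^1_t$ is the same for all continuations of $\pi$. One of the $M$ intervals, say $W$, satisfies $\mathbb P(\operatorname{dist}(w_t,W)\le r)\le\varepsilon/2$. Outside this event and the event in (11), we have $w_k\notin W$ for all $k\ge t$. There, each such $x^1_k$ is also within $2r$ of $\lim_kx^1_k$, which a.s. exists and lies in $\{v_*\}\times S_j$. This proves (10). ∎

**Step 1: the gauge.** Consider all triples $\Lambda$ consisting of

- a design of some finite length $j$,
- a finite sequence $\pi$ that is admissible for some member of $\mathcal D$, and
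- a nondegenerate closed rational interval $W\subseteq S_j$.

There are countably many triples. Let $d^0\in\mathcal D$ be $\pi$ followed by zeros.

For $t>|\pi|$, Lemma D.2 provides $n=n_\Lambda(t)>n_j$ such that, under $f_j$ and $d^0$,
$$\mathbb P(v_k\in I_n\text{ for some }k<t)\le2^{-j}.\tag{12}$$
Appending $(n,W)$ to the design determines $\eta_j$, and hence the game $(f_j,g_j^+)$. In that game, under $d^0$, success implies $y_k\to a_j$ a.s. Choose $T=T_\Lambda(t)>t$ with
$$\mathbb P\big(|y_T-a_j|>\tfrac14\big)\le2^{-j}.\tag{13}$$
For $t\le|\pi|$, put $T_\Lambda(t)=t+1$. Enumerate the triples as $\Lambda_1,\Lambda_2,\dots$ and define
$$b(t)=\max_{m\le t,\ t'\le t}T_{\Lambda_m}(t').$$
This is a gauge that eventually dominates each $T_\Lambda$. Suppose, for a contradiction, that some $\bar d\in\mathcal D$ has $\tau_{\bar d}(t)>b(t)$ for infinitely many $t$.

**Step 2: the game and the delays.** Start with the design $(1,[0,1])$ and the empty delay sequence. At step $j$, the design has length $j$. Apply Lemma E.1 to the current delay sequence with $\varepsilon=2^{-j}$. This gives $\pi$ and $W$, and hence a triple $\Lambda$.

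Choose $t>|\pi|$ with $T_j:=T_\Lambda(t)\le\tau_{\bar d}(t)$. Append $(n_{j+1},W_{j+1})=(n_\Lambda(t),W)$ to the design, and extend $\pi$ by
$$d_k=0\quad(|\pi|<k<t),\qquad d_k=T_j-k\quad(t\le k\le T_j).$$
The extension is admissible, because $k+\bar d_k\ge\tau_{\bar d}(t)\ge T_j$ for $k\ge t$.

The recursion yields an infinite design, a delay sequence $d\in\mathcal D$, and times $T_1<T_2<\cdots$. None of these depends on $\theta$ or on the seed.

**Step 3: comparison of three runs.** Fix $j$, with $t$ and $d^0$ as in step $j$. Consider the following runs, all with the same $\theta$ and seed.

| Run | Game | Delays of player 1 |
|---|---|---|
| A | $(f_j,g_j^+)$ | $d^0$ |
| B | $(f_j,g_j^+)$ | $d$ |
| C | $(f_\infty,g_\infty)$ | $d$ |

With probability at least $1-4\cdot2^{-j}$, the event in (10) holds in both A and B, and the events in (12) and (13) fail in A. Assume this from now on.

Player 1 acts identically in A and B through iteration $t$, because the delays agree before $t$. Its actions before $t$ have $v_k\notin I_{n_{j+1}}$, and at such points $f_\infty=f_j$. Under $d$, no value with timestamp at least $t$ arrives before the end of iteration $T_j$. Hence player 1 acts identically in B and C through iteration $T_j$.

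Next, the function $y\mapsto J^2(x^1_k,y)$ is the same in A and C for every $k\le T_j$:

- For $k<t$, the action $x^1_k$ is the same in both runs, and $\beta_l(x^1_k)=0$ for $l>j$. So $g_\infty=g_j^+$ there.
- For $t\le k\le T_j$, both runs have $\beta_j(x^1_k)=1$ and $w_k\notin W_{j+1}$. So $\beta_l(x^1_k)$ equals $1$ for $l\le j$ and $0$ for $l>j$. The function is $\frac{\eta_j}2(y-a_j)^2$ in both runs.

By induction on $k$, player 2 acts identically in A and C through iteration $T_j$. Therefore, in run C,
$$\mathbb P\big(|y_{T_j}-a_j|>\tfrac14\big)\le4\cdot2^{-j}.$$
Run C does not depend on $j$, and $a_j$ alternates between $0$ and $1$. By the Borel–Cantelli lemma, $(y_k)$ diverges a.s. By Fubini's theorem, it diverges a.s. for some fixed $\theta$. Since $(f_\infty,g_\infty)\in\mathcal C$ and $d\in\mathcal D$, this contradicts the success of the rule. ∎

### F. Proof of Theorem 3

Suppose a rule succeeds for all such games without delays. Keep the convex functions $f_j$, and use the second objectives
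$$\tilde g_j=\sum_{l\le j}\tilde\eta_l\,\chi_{n_l}(v)^2\big(\omega_l(w)-\omega_{l+1}(w)\big)^2(y-a_l)^2.$$
Here $\tilde\eta_l>0$ is chosen so that the $l$-th summand has $C^2$ norm at most $2^{-l}$. It depends only on $(l,n_l,W_l,W_{l+1})$, and not on $n_{l+1}$. All games $(f_j,\tilde g_j)$ with $j\le\infty$ belong to the class in the theorem.

Given a design of length $j$, the actions of player 1 under $f_j$ converge a.s. to some $(v_*,w_\infty)$ with $w_\infty\in S_j$, whatever $J^2$ is. Choose $W_{j+1}\subseteq S_j$ with $\mathbb P(w_\infty\in W_{j+1})\le2^{-j}$. This determines $\tilde g_j$.

When $w_\infty\notin W_{j+1}$, we have $\tilde g_j(v_*,w_\infty,y)=\tilde\eta_j(y-a_j)^2$, so $y_k\to a_j$ in the game $(f_j,\tilde g_j)$. Choose $T_j>T_{j-1}$ with $\mathbb P(|y_{T_j}-a_j|>\frac14)\le2\cdot2^{-j}$. Then use Lemma D.2 to choose $n_{j+1}>n_j$ with
$$\mathbb P(v_k\in I_{n_{j+1}}\text{ for some }k\le T_j)\le2^{-j}.$$

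The limit game $(f_\infty,\tilde g_\infty)$ agrees with $(f_j,\tilde g_j)$ wherever $v\notin I_{n_{j+1}}$. In the limit game, therefore, $\mathbb P(|y_{T_j}-a_j|>\frac14)\le3\cdot2^{-j}$ for every $j$. As in Appendix E, play diverges a.s. for some fixed $\theta$, a contradiction. ∎
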